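# Sharp and two-sided error bounds for linear complementarity problems of B-Nekrasov matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** A B-Nekrasov matrix $A$ is the sum of a Nekrasov Z-matrix $B^+$ and a nonnegative matrix with constant rows. We determine exactly the supremum of the Chen–Xiang error constant when the second summand varies. The resulting bound for the linear complementarity problem never exceeds those of García-Esnaola and Peña and of Li, Dai and Li. If every row of $A$ has a nonnegative off-diagonal entry, no bound depending only on $B^+$ can be smaller. A second bound overestimates the error constant of $A$ by at most the Skeel condition number of $B^+$. Both bounds are computed by linear programming. An explicit bound of quadratic cost and numerical examples are also given.

**Keywords** Error bounds · Linear complementarity problems · B-Nekrasov matrices · M-matrices · Skeel condition number

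**Mathematics Subject Classification (2020)** 90C33 · 90C31 · 65G50 · 15B48

## 1 Introduction

Given a real $n\times n$ matrix $A$ and $q\in\mathbf R^n$, the linear complementarity problem $LCP(A,q)$ asks for a vector $x$ with
$$x\ge 0,\qquad Ax+q\ge 0,\qquad x^T(Ax+q)=0. \tag{1}$$
If all principal minors of $A$ are positive, that is, if $A$ is a P-matrix, there is exactly one solution $x^*$ (see [4]). In this case Chen and Xiang [3] proved that, for every $x\in\mathbf R^n$,
$$\|x-x^*\|_\infty\le K(A)\,\|\min(x,Ax+q)\|_\infty,\qquad K(A):=\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty, \tag{2}$$
where $D=\mathrm{diag}(d_i)$. The maximum is attained at one of the $2^n$ vertices of the cube (see [6]), and cheaper estimates are sought for structured matrices.

García-Esnaola and Peña bounded $K(A)$ for B-matrices [7] and, under an additional hypothesis, for B-Nekrasov matrices [8, Theorem 2]. Li, Dai and Li [10] found a bound for all B-Nekrasov matrices, and further estimates were given by Dai, Li, Bai and Dong [5]. Related classes are treated in [2] and [9]. As far as we know, the published bounds for B-Nekrasov matrices all follow the scheme of [8]. One writes $A=B^++C$, with $B^+$ an M-matrix and $C$ of rank at most one, applies
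$$K(A)\le (n-1)K(B^+), \tag{3}$$
and then estimates $K(B^+)$.

In this paper we replace (3) itself, so that the results go beyond any refinement of the estimate of $K(B^+)$. We compute exactly the supremum of $K(B^++C)$ over all nonnegative $C$ with constant rows. It is the smallest possible bound in terms of $B^+$ whenever each row of $A$ has a nonnegative off-diagonal entry. We then use $C$ as well, and obtain a bound $\Omega$ such that
$$K(A)\le\Omega\le \mathrm{cond}(B^+)\,K(A).$$
Here cond is the Skeel condition number. This factor does not involve $C$ or the row scaling of $B^+$, and it has no explicit dependence on $n$.

Section 2 recalls B-Nekrasov matrices and the known bounds, and proves some comparison lemmas. Section 3 contains the sharp bounds and an explicit version of quadratic cost. Section 4 contains the two-sided bound. Examples follow the corresponding theorems.

## 2 B-Nekrasov matrices and comparison lemmas

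Throughout, $n\ge2$, $e=(1,\dots,1)^T$, and $e_i$ is the $i$th coordinate vector. Inequalities, absolute values, minima and maxima of vectors and matrices are taken entrywise.

A *Z-matrix* is a real square matrix with no positive off-diagonal entry. It is a *nonsingular M-matrix* if, in addition, it has a nonnegative inverse. Such a matrix is a P-matrix, and its principal submatrices are nonsingular M-matrices (see [1]). If $B$ is a nonsingular M-matrix and $r\ge0$, then $B+re^T$ is a P-matrix (cf. [12]), because its principal minor on an index set $S$ equals $\det(B_{SS})(1+e^TB_{SS}^{-1}r_S)$.

A matrix $B=(b_{ij})$ with nonzero diagonal entries is a *Nekrasov matrix* if $|b_{ii}|>h_i$ for all $i$, where
$$h_i:=\sum_{j<i}|b_{ij}|\frac{h_j}{|b_{jj}|}+\sum_{j>i}|b_{ij}|,\qquad i=1,\dots,n.$$
Every real matrix $A=(a_{ij})$ has the decomposition
$$A=B^++r^+e^T,\qquad r_i^+:=\max\{0,a_{ij}\mid j\ne i\}, \tag{4}$$
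in which $B^+$ is a Z-matrix.

**Definition 1** ([8]) The matrix $A$ is a *B-Nekrasov matrix* if $B^+$ is a Nekrasov matrix with positive diagonal entries.

In that case $B^+=(b_{ij})$ is a nonsingular M-matrix (see [8]). We shall compare our results with the following two bounds.

Suppose that for each $i<n$ there is $j>i$ with $b_{ij}\ne0$. Put $w_i:=h_i/b_{ii}$ for $i<n$ and $w_n:=h_n/b_{nn}+\varepsilon$, where $0<\varepsilon<1-h_n/b_{nn}$. Lemma 1 and Theorem 2 of [8] state that $w>0$, $B^+w>0$ and
$$K(A)\le\frac{(n-1)\max_i w_i}{\min\{\delta,1\}\min_i w_i},\qquad \delta:=\min_i\frac{(B^+w)_i}{w_i}. \tag{5}$$
For every B-Nekrasov matrix, Theorem 4 of [10] gives
$$K(A)\le(n-1)\alpha,\qquad \alpha:=\max_i\frac{\eta_i}{\min\{b_{ii}-h_i,1\}},\qquad \eta_i:=1+\sum_{j<i}\frac{|b_{ij}|\,\eta_j}{\min\{b_{jj},1\}}. \tag{6}$$

It is convenient to treat the rows in (2) separately. For a P-matrix $A$, let $A_D:=I-D+DA$ and
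$$K_i(A):=\max_{d\in[0,1]^n}\sum_{j=1}^n|(A_D^{-1})_{ij}|,$$
so that $K(A)=\max_iK_i(A)$. The first lemma eliminates $D$, in the spirit of the Oettli–Prager theorem [11].

**Lemma 1** *Let $A$ be a P-matrix and*
$$X(A):=\{x\in\mathbf R^n:\ \min(x,Ax)\le e,\ \ \max(x,Ax)\ge-e\}.$$
*Then $X(A)=-X(A)$ and $K_i(A)=\max\{x_i: x\in X(A)\}$ for all $i$.*

*Proof* As $d_j$ runs over $[0,1]$, the number $(A_Dx)_j$ runs over the segment with endpoints $x_j$ and $(Ax)_j$. This segment meets $[-1,1]$ exactly when its lower endpoint is at most $1$ and its upper endpoint is at least $-1$. Hence
$$X(A)=\{A_D^{-1}s:\ d\in[0,1]^n,\ \|s\|_\infty\le1\},$$
and both assertions follow. ∎

In particular, every $x\in X(A)$ satisfies
$$x_j>1\ \Rightarrow\ (Ax)_j\le1,\qquad\qquad x_j<-1\ \Rightarrow\ (Ax)_j\ge-1. \tag{7}$$

The next lemma is the classical comparison principle behind the least element theory of Z-matrices (see Section 3.11 of [4]).

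**Lemma 2** *Let $B$ be a nonsingular M-matrix and $x,y\in\mathbf R^n$. If $(Bx)_j\le(By)_j$ for every $j$ with $x_j>y_j$, then $x\le y$.*

*Proof* Suppose that $S:=\{j:x_j>y_j\}$ is nonempty, and let $T$ be its complement. Since $B_{ST}\le0$ and $(x-y)_T\le0$, we have $B_{SS}(x-y)_S\le-B_{ST}(x-y)_T\le0$. Multiplication by $B_{SS}^{-1}\ge0$ gives $(x-y)_S\le0$, a contradiction. ∎

The rank-one term in (4) acts on $x$ only through the number $e^Tx$. A lower bound for this number therefore permits a comparison from above, and an upper bound permits a comparison from below.

**Lemma 3** *Let $A=B+re^T$, where $B$ is a nonsingular M-matrix and $r\ge0$. Let $x\in X(A)$ and $\tau\in\mathbf R$.*

*(i) If $e^Tx\ge\tau$, $v\ge e$ and $Bv+\tau r\ge e$, then $x\le v$.*

*(ii) Fix an index $i$. If $e^Tx\le\tau$, $z_i\le x_i$, and $z_j\le-1$, $(Bz)_j+\tau r_j\le-1$ for all $j\ne i$, then $z\le x$.*

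*Proof* (i) If $x_j>v_j$, then $x_j>1$. By (7),
$$(Bx)_j\le1-r_je^Tx\le1-\tau r_j\le(Bv)_j.$$

(ii) If $z_j>x_j$, then $j\ne i$ and $x_j<-1$. By (7),
$$(Bz)_j\le-1-\tau r_j\le-1-r_je^Tx\le(Bx)_j.$$

In both cases Lemma 2 completes the proof. ∎

## 3 Sharp error bounds for linear complementarity problems

Let $B$ be a nonsingular M-matrix. We first construct the vectors that will be extremal in Lemma 1. Let $u$ be the solution of
$$\min(u,Bu)=e. \tag{8}$$
It exists and is unique, since (8) says that $u-e$ solves $LCP(B,Be-e)$. For an index $i$ and $y\in\mathbf R$, let $z^i(y)$ be the vector $z$ determined by
$$z_i=y,\qquad \max\{z_j,(Bz)_j\}=-1\quad(j\ne i). \tag{9}$$
It also exists and is unique. Indeed, let $B'$ be $B$ without its $i$th row and column, and let $b':=(b_{ji})_{j\ne i}$. Then (9) says that $(-z_j-1)_{j\ne i}$ solves $LCP(B',B'e-e-yb')$.

Finally, for any $n\times n$ matrix $M$ we put
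$$Z_i(M):=\{z\in\mathbf R^n:\ z_j\le-1,\ (Mz)_j\le-1\ \text{ for all } j\ne i\}.$$

**Lemma 4** *(i) If $v\ge e$ and $Bv\ge e$, then $u\le v$.*

*(ii) If $z\in Z_i(B)$ and $z_i\le y$, then $z\le z^i(y)$.*

*(iii) If $c\ge0$ and $c_i>0$, then $y\mapsto c^Tz^i(y)$ is a continuous increasing bijection of $\mathbf R$.*

*Proof* If $u_j>v_j$, then $u_j>1$, and so $(Bu)_j=1\le(Bv)_j$. If $z_j>z^i_j(y)$, then $j\neq i$ and $z^i_j(y)<-1$, and so $(Bz)_j\le-1=(Bz^i(y))_j$. Thus (i) and (ii) follow from Lemma 2.

By (2), the solution of a complementarity problem with a P-matrix is a Lipschitz function of $q$. Hence $z^i(\cdot)$ is continuous. By (ii) it is nondecreasing. Therefore $c^Tz^i(y')-c^Tz^i(y)\ge c_i(y'-y)$ for $y'\ge y$, which gives (iii). ∎

Let $\gamma\ge0$ be a vector with $B+\gamma e^T\ge0$. By Lemma 4(iii), the equations
$$e^Tz^i(\varphi_i)=0,\qquad\qquad \sum_{j=1}^n(b_{ij}+\gamma_i)\,z^i_j(\psi_i)=1 \tag{10}$$
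define unique numbers $\varphi_i$ and $\psi_i$. By Lemma 4(ii) and (iii), they are the values of linear programs in $n$ unknowns:
$$\varphi_i=\min\{z_i: z\in Z_i(B),\ e^Tz\ge0\},$$
$$\psi_i=\min\{z_i: z\in Z_i(B),\ (Bz)_i+\gamma_ie^Tz\ge1\}.$$
Likewise, $u$ minimizes $e^Tv$ subject to $v\ge e$ and $Bv\ge e$. For rational data, all these quantities can thus be computed in polynomial time.

The following theorem gives the exact worst-case effect of the rank-one term.

**Theorem 1** *Let $B$ be a nonsingular M-matrix of order $n\ge2$, and let $\gamma\ge0$ satisfy $B+\gamma e^T\ge0$. Let $u$, $\varphi_i$ and $\psi_i$ be given by (8) and (10). Then, for every $i$,*
$$\sup_{r\ge0}K_i(B+re^T)=\max\{u_i,\varphi_i\}, \tag{11}$$
$$\max_{0\le r\le\gamma}K_i(B+re^T)=\max\{u_i,\psi_i\}. \tag{12}$$
*Moreover,*
$$K_i(B)=u_i,\qquad n-1\le\varphi_i\le\sum_{j\ne i}u_j. \tag{13}$$

*Proof* We begin with (13). By (8), $u\in X(B)$. Every $x\in X(B)$ satisfies $x\le u$, by Lemma 3(i) with $r=0$ and $\tau=e^Tx$. Hence $K_i(B)=u_i$. Next,
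$$\varphi_i=-\sum_{j\ne i}z^i_j(\varphi_i)\ge n-1.$$
Since $-u\in Z_i(B)$ and $-u_i\le\varphi_i$, Lemma 4(ii) gives $-u\le z^i(\varphi_i)$. This yields the upper bound for $\varphi_i$.

We now prove the upper estimates in (11) and (12). Let $A=B+re^T$ with $r\ge0$, and let $x\in X(A)$ satisfy $x_i>u_i$. Lemma 3(i), with $\tau=0$ and $v=u$, shows that $e^Tx<0$. Lemma 3(ii), again with $\tau=0$, then gives
$$z^i(x_i)\le x. \tag{14}$$
Consequently $e^Tz^i(x_i)<0$, and so $x_i<\varphi_i$.

Suppose in addition that $r\le\gamma$. We use in turn (14) with $B+\gamma e^T\ge0$, the inequality $e^Tx<0$, and (7) with $x_i>1$. This gives
$$\sum_{j=1}^n(b_{ij}+\gamma_i)z^i_j(x_i)\le(Bx)_i+\gamma_ie^Tx\le(Bx)_i+r_ie^Tx\le1,$$
and so $x_i\le\psi_i$. By Lemma 1, both upper estimates hold.

It remains to show that they cannot be lowered. The value $u_i$ is attained for $r=0$. For $s\ge0$, let $A_s:=B+se_ie^T$. Outside row $i$ this matrix coincides with $B$. By (9), each $z^i(y)$ therefore satisfies the inequalities defining $X(A_s)$ at all indices $j\ne i$.

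For $z=z^i(\psi_i)$ and $s=\gamma_i$, we have $(A_sz)_i=1$ by (10). Hence $z\in X(A_s)$ and $K_i(A_s)\ge\psi_i$. Since $0\le\gamma_ie_i\le\gamma$, this proves (12).

Finally, let $z=z^i(y)$ with $0\le y<\varphi_i$. Then $e^Tz<0$, so that $(A_sz)_i=(Bz)_i+se^Tz\le1$ for large $s$. Since $z_i\ge0$, it follows that $z\in X(A_s)$ and $K_i(A_s)\ge y$. Letting $y\to\varphi_i$ proves (11). ∎

The identity $K_i(B)=u_i$ is an instance of the standard linear programming description of optimal stopping problems. The contribution of the theorem is (11) and (12). The special role of a single coordinate in the extremal vectors is reminiscent of the Hansen–Bliek–Rohn theorem for interval linear systems [13].

To compare Theorem 1 with (5) and (6), we show that each of these bounds comes from a vector satisfying the hypothesis of Lemma 4(i).

**Lemma 5** *Let $A$ be a B-Nekrasov matrix, let $B^+=(b_{ij})$, and let $\alpha$ be as in (6). Define recursively*
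$$v_i:=\max\Big\{1,\ \frac1{b_{ii}}\Big(1+\sum_{j<i}|b_{ij}|v_j+\alpha\sum_{j>i}|b_{ij}|\Big)\Big\},\qquad i=1,\dots,n. \tag{15}$$
*Then $v\ge e$, $B^+v\ge e$ and $\|v\|_\infty\le\alpha$. Under the hypothesis of (5), the vector*
$$\tilde v:=\frac{w}{\min\{\delta,1\}\min_iw_i}$$
*also satisfies $\tilde v\ge e$ and $B^+\tilde v\ge e$.*

*Proof* We show by induction that
$$v_i\le\frac{\eta_i}{\min\{b_{ii},1\}}+\alpha\frac{h_i}{b_{ii}}.$$
If this holds for all indices less than $i$, then (15) gives
$$v_i\le\max\{1,(\eta_i+\alpha h_i)/b_{ii}\}.$$
Since $\eta_i\ge1$, the induction step follows. Since $\alpha\ge1$ and $\eta_i\le\alpha(b_{ii}-h_i)$, the same inequality gives $v_i\le\alpha$. Hence
$$(B^+v)_i\ge1+\sum_{j>i}|b_{ij}|(\alpha-v_j)\ge1.$$
The statement on $\tilde v$ follows from $B^+w\ge\delta w$. ∎

**Theorem 2** *Let $A$ be a B-Nekrasov matrix of order $n\ge2$. Put $B:=B^+$ and*
$$\gamma_i:=r_i^+-\min\{0,a_{ij}\mid j\ne i\}.$$
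*With the notation of (8) and (10), let*
$$\Psi:=\max_i\max\{u_i,\psi_i\},\qquad \Phi:=\max_i\max\{u_i,\varphi_i\}.$$
*Then*
$$\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\le\Psi\le\Phi\le(n-1)K(B^+), \tag{16}$$
*and the following statements hold.*

*(i) The last term of (16) is at most the bound (6). Whenever (5) applies, it is also at most the bound (5), for every admissible $\varepsilon$.*

*(ii) If every row of $A$ has a nonnegative off-diagonal entry, then $\Phi$ is the supremum of $K(A')$ over the B-Nekrasov matrices $A'$ with the same $B^+$ as $A$.*

*(iii) If $A\ge0$, then $\Psi$ is the maximum of $K(A')$ over the B-Nekrasov matrices $A'\le A$ with the same $B^+$ as $A$.*

*Proof* We have $0\le r^+\le\gamma$ and $B+\gamma e^T\ge0$, so (16) follows from Theorem 1. By (13) and Lemma 4(i), $K(B)=\|u\|_\infty$ is at most the norm of each vector of Lemma 5. This proves (i).

Under the hypothesis of (ii), every row of $B$ has a zero off-diagonal entry. For any $r\ge0$, the largest off-diagonal entry in row $i$ of $B+re^T$ is then $r_i$. Thus the matrices with the same $B^+$ as $A$ are precisely the matrices $B+re^T$ with $r\ge0$, and all of them are B-Nekrasov. Now (ii) follows from (11).

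If $A\ge0$, the same description applies. Furthermore $\gamma=r^+$, and $B+re^T\le A$ means $r\le\gamma$. Hence (iii) follows from (12). ∎

**Remark 1** For $n\ge3$, the last inequality in (16) is strict except in two cases: either $u=e$, or there is an index $i$ such that $b_{ji}=0$ and $u_j=\|u\|_\infty$ for all $j\ne i$.

Indeed, by the proof of (13), equality holds exactly when, for some $i$, the vector $z=z^i(\varphi_i)$ satisfies $-z_j=u_j=\|u\|_\infty$ for all $j\ne i$. This is automatic if $u=e$. If $\|u\|_\infty>1$, it implies by (8) and (9) that
$$0=(B(z+u))_j=b_{ji}(\varphi_i+u_i),\qquad j\ne i,$$
and so $b_{ji}=0$. Conversely, if these entries vanish, uniqueness in (9) gives $z_j=-u_j$ for $j\ne i$.

We illustrate Theorem 2 with test matrices from [8] and [10].

**Example 1** In Example 1 of [8],
$$A=\begin{pmatrix}60&20&20&30\\10&50&-20&10\\-60&0&60&-10\\30&30&20&40\end{pmatrix},\qquad B^+=\begin{pmatrix}30&-10&-10&0\\0&40&-30&0\\-60&0&60&-10\\0&0&-10&10\end{pmatrix},$$
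and the value reported for (5) is $4.5375$. Here $u=(1,1,1.24,1.34)^T$, so no estimate based on (3) can go below $4.02$. We have $\gamma=(30,30,60,30)^T$, and the vectors $z^i(\psi_i)$ are
$$\big(\tfrac{37}{30},-1,-1,-1.1\big)^T,\qquad\big(-1,\tfrac{178}{175},-1.24,-1.34\big)^T,$$
$$\big(-1,-1,\tfrac{37}{40},-1\big)^T,\qquad\big(-1,-1,-1,\tfrac{81}{40}\big)^T.$$
Hence $\Psi=81/40=2.025$. This is the exact value of $K(A)$, since it is attained at $D=\mathrm{diag}(0,0,0,1)$.

Dividing each row of $A$ by its diagonal entry gives Example 3 of [10], for which (6) equals $126$. For that matrix,
$$u=\big(\tfrac{215}{18},\tfrac{27}2,\tfrac{49}3,\tfrac{61}3\big)^T,\qquad(\varphi_1,\dots,\varphi_4)=\big(8,\tfrac{57}5,\tfrac{13}4,\tfrac{342}{29}\big).$$
Thus $\Phi=K(B^+)=61/3$, and the factor $n-1$ of (3) disappears completely.

The bounds $\Psi$ and $\Phi$ are more expensive than (5) and (6), which need $O(n^2)$ operations. The next result improves (5) and (6) at their own cost.

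**Proposition 1** *Let $A$ be a B-Nekrasov matrix, and let $v\ge e$ satisfy $B^+v\ge e$. Put*
$$\rho:=\max_j\frac{r_j^+}{(B^+v)_j},\qquad\theta_i:=\frac{\rho v_i}{1+\rho v_i},\qquad\theta:=\max_i\theta_i<1.$$
*Then*
$$K(A)\le\max_i\big(v_i+\theta_i\max\{0,e^Tv-2v_i\}\big)\le\big(1+(n-2)\theta\big)\|v\|_\infty. \tag{17}$$
*For $n\ge3$, the vector (15) gives a bound strictly smaller than (6), and the vector $\tilde v$ gives a bound strictly smaller than (5) whenever (5) applies.*

*Proof* Fix $i$ and $x\in X(A)$, and put $s:=\max\{0,e^Tv-2v_i\}/(1+\rho v_i)$. For the first inequality we must show that $x_i\le(1+s\rho)v_i$.

We have $(1+s\rho)B^+v-sr^+\ge B^+v\ge e$. If $e^Tx\ge-s$, the claim therefore follows from Lemma 3(i) with $\tau=-s$. If $e^Tx<-s$, then Lemma 3(i), applied to $-x$ with $\tau=0$, gives $-x\le v$. Hence
$$x_i=e^Tx-\sum_{j\ne i}x_j\le-s+v_i+(e^Tv-2v_i)\le(1+s\rho)v_i.$$

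The second inequality follows from
$$v_i+\theta_i(e^Tv-2v_i)=(1-\theta_i)v_i+\theta_i\sum_{j\ne i}v_j.$$
The last assertion follows from Lemma 5 and $\theta<1$. ∎

## 4 A two-sided error bound

Theorem 2 gives bounds that are sharp over families of matrices. For an individual matrix, the rank-one term can make $K(A)$ much smaller than $K(B^+)$, and neither $\Psi$ nor $\Phi$ detects this. We now give a bound whose accuracy is guaranteed for each matrix.

For a nonsingular M-matrix $B$, the Skeel condition number [14] is
$$\mathrm{cond}(B):=\big\|\,|B^{-1}|\,|B|\,\big\|_\infty=\big\|B^{-1}|B|e\big\|_\infty.$$
It does not change when the rows of $B$ are multiplied by positive numbers.

**Theorem 3** *Let $A=B+re^T$, where $B$ is a nonsingular M-matrix of order $n\ge2$ and $r\ge0$. In particular, $A$ may be any B-Nekrasov matrix, with $B=B^+$ and $r=r^+$. Consider the following linear inequalities in $y,p^1,\dots,p^n\in\mathbf R^n$:*
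$$y_i\ge1,\qquad p^i\in Z_i(A),\qquad p^i_i\le y_i,\qquad(By)_i+r_ie^Tp^i\ge1\qquad(i=1,\dots,n). \tag{18}$$
*This system is feasible, and each of its solutions satisfies $K_i(A)\le y_i$ for all $i$. The minimum $\Omega$ of $\max_iy_i$ subject to (18) satisfies*
$$\frac{\Omega}{\mathrm{cond}(B)}\le\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\le\Omega. \tag{19}$$
*If $B$ is diagonal or $r=0$, then $\Omega=K(A)$.*

*Proof* Take a solution of (18) and $x\in X(A)$. Let $i$ be an index with $x_i>y_i$. We claim that $e^Tx>e^Tp^i$.

Otherwise, put $\tau:=e^Tp^i$. Then $e^Tx\le\tau$ and $Bp^i+\tau r=Ap^i$. Since $p^i\in Z_i(A)$ and $p^i_i<x_i$, Lemma 3(ii) gives $p^i\le x$. The inequality is strict in coordinate $i$, so $e^Tp^i<e^Tx$, a contradiction.

As $x_i>1$, the claim, (7) and (18) give
$$(Bx)_i\le1-r_ie^Tx\le1-r_ie^Tp^i\le(By)_i.$$
This holds for every $i$ with $x_i>y_i$. By Lemma 2, $x\le y$, and Lemma 1 gives $K_i(A)\le y_i$ for all $i$.

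We next construct a solution of (18) of controlled size. Let $S_i:=2e_ie_i^T-I$. The matrix $S_iAS_i$ has the same principal minors as $A$, so it is a P-matrix. As in (8), there is a vector $\xi$ with $\min(\xi,S_iAS_i\xi)=e$. The vector $p^i:=S_i\xi$ then satisfies
$$\min\{p^i_i,(Ap^i)_i\}=1,\qquad\max\{p^i_j,(Ap^i)_j\}=-1\quad(j\ne i). \tag{20}$$
Thus $p^i\in Z_i(A)\cap X(A)$, and $\|p^i\|_\infty\le K(A)$ by Lemma 1.

Put $g_i:=(Bp^i)_i$. Since $b_{ij}p^i_j\ge0$ for $j\ne i$,
$$0<b_{ii}p^i_i\le g_i\le K(A)\,(|B|e)_i. \tag{21}$$
Let $y:=B^{-1}g\ge0$. As $B$ is a Z-matrix, $b_{ii}y_i\ge(By)_i=g_i$. Hence $y_i\ge p^i_i\ge1$ by (20) and (21). Moreover,
$$(By)_i+r_ie^Tp^i=(Bp^i)_i+r_ie^Tp^i=(Ap^i)_i\ge1.$$
So (18) holds. The linear program defining $\Omega$ is therefore feasible and bounded below, and its minimum is attained. By (21),
$$\Omega\le\|B^{-1}g\|_\infty\le K(A)\,\big\|B^{-1}|B|e\big\|_\infty=K(A)\,\mathrm{cond}(B),$$
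which completes the proof of (19).

If $B$ is diagonal, then $\mathrm{cond}(B)=1$. If $r=0$, the vectors (20) satisfy $p^i_i\le K_i(B)=u_i$. Together with $y=u$ they solve (18), and so $\Omega\le\|u\|_\infty=K(A)$. ∎

**Remark 2** The number $\Omega$ is the value of one linear program with $n^2+n+1$ unknowns, and any feasible point already gives an error bound. The factor in (19) can be large, but it is easy to estimate beforehand. With $\Lambda:=\mathrm{diag}(b_{ii})$ we have $|B|=2\Lambda-B$. Hence, for any $w>0$ with $Bw>0$,
$$\mathrm{cond}(B)=2\|B^{-1}\Lambda e\|_\infty-1\le2\|w\|_\infty\max_i\frac{b_{ii}}{(Bw)_i}-1.$$
For B-Nekrasov matrices one may use the vectors of Lemma 5. If $\sum_{j\ne i}|b_{ij}|\le\sigma b_{ii}$ for all $i$, with $\sigma<1$, then $w=e$ gives
$$\Omega\le\frac{1+\sigma}{1-\sigma}K(A)$$
for every $n$ and every $r\ge0$.

The last two examples show that the bounds based on (3) admit no guarantee in terms of $\mathrm{cond}(B^+)$. In the first the order is fixed, and in the second it grows.

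**Example 2** For $k\ge4$, let
$$A_k=\begin{pmatrix}1+\frac2k&1-\frac1k&1\\1&3&0\\-3&0&2\end{pmatrix},\qquad B_k^+=\begin{pmatrix}\frac2k&-\frac1k&0\\0&2&-1\\-3&0&2\end{pmatrix},\qquad r^+=\begin{pmatrix}1\\1\\0\end{pmatrix}.$$
The ratios $h_i/b_{ii}$ are $\frac12,\frac12,\frac34$, so $A_k$ is a B-Nekrasov matrix, and it satisfies the hypothesis of (5). We have $\mathrm{cond}(B_k^+)=47/5$ for all $k$.

Since $u_1\ge k/2$, the bounds (5) and (6) are at least $k$. By Theorem 2(ii), every bound for this class that depends only on $B^+$ is at least $k/2$. On the other hand,
$$y=\big(\tfrac72,4,\tfrac{23}4\big)^T,\qquad p^1=\big(\tfrac72,-\tfrac32,-1\big)^T,\qquad p^2=(-1,2,-2)^T,\qquad p^3=-e$$
solve (18). Hence $K(A_k)\le\Omega\le23/4$ for all $k\ge4$.

**Example 3** Let $n\ge3$, let $N$ have ones on the first superdiagonal and zeros elsewhere, and let
$$A=\tfrac1n(2I-N+ee^T).$$
Then $B^+=\frac1n(2I-N)$ and $r^+=\frac1ne$, so $A$ is a B-Nekrasov matrix. Remark 2 gives $\mathrm{cond}(B^+)\le3$.

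Since $u_1\ge n/2$, every bound based on (3) is at least $n(n-1)/2$. However, $y=2ne$ and $p^1=\dots=p^n=-e$ solve (18). Hence $K(A)\le\Omega\le2n$.

**Remark 3** Apart from the comparisons with (5) and (6), the proofs use the Nekrasov property only to ensure that $B^+$ is a nonsingular M-matrix. The bounds (16), (17) and (19) therefore hold for all matrices with this property. These include B-matrices [7], MB-matrices [2] and the $B_1$-matrices studied in [9].
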